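# The Limits of Shortcutting: Delay, Congestion and Distance of Latency-Optimal AllReduce on Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

On a two-port ring of $n=3^s$ nodes, AllReduce needs $s$ steps. The Trivance algorithm of Juerss, Addanki and Schmid meets this bound. For $m$-bit vectors it has transmission delay $(n-1)m/2$, and in its last step $n/3$ messages share every channel and each travels $n/3$ hops.

In this paper, we determine how far these three costs can be reduced. If each node sends and receives at most one message per direction and step, the delay cannot be reduced at all. No $s$-step AllReduce beats Trivance, even with arbitrary coding, and Trivance is the unique optimal $s$-step pattern for Reduce-Scatter and for AllGather. In the same model, peak congestion can be lowered to $(1+o(1))n/(2s)$ at no cost in steps or delay, and this is optimal.

If a node may send both messages in one direction, the longest message of an $s$-step AllReduce can be shortened to $\Theta(n/\log n)$ hops, which is optimal. Schedules made of two-way exchanges cannot do this. With $r\le s$ extra steps, their optimum is $\Theta(n/\sqrt{s(r+1)})$.

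## 1 Introduction

AllReduce combines one vector from every node and returns the result to all of them. For short vectors, its running time is governed by the number of communication steps. On rings and tori, few steps require long messages, and long messages compete for links.

Trivance [1] addresses this tension on the bidirectional ring. In step $t$, every node sends its running sum to the two nodes at distance $3^{t-1}$. It needs as few steps as Bruck's algorithm [2], with a third of the congestion. Still, its transmission delay is about $n/2$ times the lower bound used in [1], a bound that ignores the number of steps [3]. Like Bruck, Swing [4] and Recursive Doubling [5], it also has a step in which messages cross a constant fraction of the ring.

We ask which of these costs are unavoidable. The key observation is that a step-optimal schedule factors the all-ones matrix. When ports are tied to directions, a step can lower the rank only by as many messages as it sends across any one link. This fixes the total load exactly. It does not fix when the load occurs or how far a single message travels.

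For $n=3^s$, our contributions are as follows (see Table 1):

- **Exact optimality.** With one message per direction, no $s$-step AllReduce, Reduce-Scatter or AllGather has lower delay than Trivance. For the last two, no other pattern ties with it.
- **Peak congestion.** In the same model, staggering Trivance lowers its peak congestion by a factor of $(2/3-o(1))s$, and no $s$-step schedule does asymptotically better.
- **Short messages.** With unrestricted ports, we construct an $s$-step AllReduce whose messages travel at most $(1+o(1))n/s$ hops. This is within a factor of $4/3+o(1)$ of optimal. With $O(\log s)$ extra steps, we obtain the optimal leading constant in both port models.
- **A barrier for exchanges.** Trivance, Swing and Recursive Doubling all use two-way exchanges. We show that in $s$ steps such schedules need messages longer by a factor of $\Theta(\sqrt{\log n})$, and we determine how extra steps close this gap.

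| Cost | Schedules | Steps | Trivance | Optimum |
|---|---|---|---|---|
| Delay, AllReduce | directional | $s$ | $(n-1)m/2$ | $(n-1)m/2$ |
| Delay, Reduce-Scatter or AllGather | directional | $s$ | $sm/3$ | $sm/3$ |
| Peak congestion | directional | $s$ | $n/3$ | $(\frac12+o(1))\,n/s$ |
| Reach | two-port | $s$ | $n/3$ | between $(\frac34-o(1))\,n/s$ and $(1+o(1))\,n/s$ |
| Reach | two-port | $s+O(\log s)$ | $n/3$ | $(\frac34+o(1))\,n/s$ |
| Reach | directional | $s+O(\log s)$ | $n/3$ | $(\frac32+o(1))\,n/s$ |
| Reach | pairwise | $s+r$, $0\le r\le s$ | $n/3$ | $\Theta(n/\sqrt{s(r+1)})$ |

*Table 1: Results for rings of size $n=3^s$. Reach is the length of the longest message. Section 2 defines the classes.*

## 2 Model and Preliminaries

The nodes form the ring $\mathbb Z_n$, and each link consists of two directed channels. Unless stated otherwise, $n=3^s$, and asymptotics refer to $s\to\infty$.

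### 2.1 Schedules and Ports

A schedule consists of $T$ synchronous steps. Senders, receivers, routes and message sizes are fixed in advance. A message follows a clockwise or counterclockwise arc and is not processed on the way. We distinguish three classes.

- **Two-port.** In each step, every node sends at most two messages and receives at most two.
- **Directional.** The schedule is two-port, and in each step a node sends at most one message and receives at most one message per direction of travel.
- **Pairwise.** The schedule is two-port, and $u$ sends to $v$ in a step if and only if $v$ sends to $u$ in that step.

The directional class is the model stated in [1], where each port faces one neighbor. The two-port class also admits Bruck's algorithm, which [1] uses as a baseline. Trivance is both directional and pairwise.

### 2.2 Collectives and Costs

In AllReduce, each node holds an element of an abelian group of order $2^m$, and all nodes must learn the sum. In Reduce-Scatter, each input consists of $n$ such blocks of $m/n$ bits, and node $v$ must learn the sum of the $v$-th blocks. In AllGather, each node holds one block and must learn all $n$.

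Our lower bounds let a message be any function of what its sender knows. Our constructions send only $m$-bit partial sums, along shortest routes.

Following [1], a schedule takes time $T\alpha+W\beta$, where $\alpha$ is the startup latency and $\beta$ the time per bit. The **delay** $W$ is the sum, over all steps, of the largest number of bits on a channel in that step.

The **peak congestion** is the largest number of messages on one channel in one step. The **reach** $\rho$ is the length of the longest route. These two quantities bound how many flows or circuits a link must support at once, and how long they are. Peak congestion is at most $2\rho$, since only the $\rho$ nodes before a channel can use it.

### 2.3 Chains

A *chain* starts at a node and, in each step, either stays or follows a message sent by its current node. In all three collectives, every output depends on every node's input, so every ordered pair of nodes must be joined by a chain.

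Let $A_t(v,u)$ be the number of messages from $u$ to $v$ in step $t$, plus one if $u=v$. Then $A_T\cdots A_1$ counts chains. We write $J$ for the all-ones matrix, and take ranks over $\mathbb R$.

## 3 Motivation

### 3.1 Limits of Distance Counting

In an $s$-step AllReduce, each message has at least $m$ bits and lies on $n/3$ of the $n^2$ chains (Lemma 1). A chain is on average at least about $n/4$ hops long. Averaging over the $2n$ channels gives only $W\ge(\frac38-o(1))nm$.

This argument ignores port directions, and no such argument can prove Trivance optimal: the non-directional schedule of Theorem 4 has lower delay than Trivance for large $s$. We need a proof that uses the directions.

### 3.2 Limits of Symmetric Designs

Suppose that in each of $s$ steps all nodes use the same two offsets $a_t,b_t$. The matrices $A_t$ are then circulant, and their product is $J$ (Lemma 1). With $\omega=e^{2\pi i/n}$, some eigenvalue $1+\omega^{a_t}+\omega^{b_t}$ must vanish, which forces the offsets $\pm n/3$.

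Trivance therefore has the least reach and peak congestion among such schedules. To improve on it, different nodes must behave differently.

## 4 Exact Optimality of Trivance

### 4.1 Structure of Step-Optimal Schedules

**Lemma 1 (Unique chains).** *In a two-port $s$-step schedule for any of the three collectives, every node sends and receives exactly two messages per step, and $A_s\cdots A_1=J$. Every message of step $t$ has at least $m_t$ bits, where $m_t=m$ for AllReduce, $m_t=m/3^t$ for Reduce-Scatter, and $m_t=3^{t-1}m/n$ for AllGather.*

*Proof.* At most $3^s=n$ chains end at a node $v$, and one must start at every node. So each pair is joined by exactly one chain. If $v$ received fewer than two messages in some step, fewer than $3^s$ chains would end at $v$. Each step thus has $2n$ messages, and every node sends two.

Consider a message $e$ of step $t$. Let $U$ be the set of nodes where the chains through $e$ start, and $V$ the set where they end. By uniqueness, $|U|=3^{t-1}$ and $|V|=3^{s-t}$, and no chain from $U$ to $V$ avoids $e$.

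Fix all inputs outside $U$. The outputs at $V$ are then a function of the content of $e$. As the inputs in $U$ vary, these outputs take $2^m$, $2^{|V|m/n}$ and $2^{|U|m/n}$ values in the three collectives, respectively. ∎

### 4.2 Rank and Link Load

Fix any link, and let $x_t$ be the number of messages that cross it in step $t$, in either direction.

**Lemma 2 (Rank loss).** *If step $t$ is directional and every node receives two messages, then $\dim\ker A_t\le x_t$.*

*Proof.* Cut the ring at the link and number the nodes $1,\dots,n$ clockwise. At least $n-x_t$ nodes $v$ receive no message that crosses the link. Such a node hears from one node $v^-<v$ and one node $v^+>v$. The last nonzero entry of row $v$ is therefore in column $v^+$.

The nodes $v^+$ are distinct, because each node sends only one counterclockwise message. Rows whose last nonzero entries lie in distinct columns are linearly independent. ∎

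**Lemma 3 (Load of the first and last steps).** *In a directional $s$-step schedule for any of the three collectives, for every link and every $1\le j\le s$,*
$$x_1+\dots+x_j\ge 3^j-1\qquad\text{and}\qquad x_{s-j+1}+\dots+x_s\ge 3^j-1 .$$

*Proof.* Write $J=RF$ with $F=A_j\cdots A_1$ and $R=A_s\cdots A_{j+1}$. Each row of $R$ has at most $3^{s-j}$ nonzero entries, and no column of $R$ is zero. A set of rows that spans the row space must cover all $n$ columns, so $\operatorname{rank}R\ge 3^j$.

Sylvester's inequality gives $1=\operatorname{rank}J\ge\operatorname{rank}R-\dim\ker F$. Nullity is subadditive under products, so by Lemma 2,
$$3^j-1\le\dim\ker F\le\sum_{t\le j}\dim\ker A_t\le\sum_{t\le j}x_t .$$

For the second claim, take $F=A_{s-j}\cdots A_1$ and let $R$ be the product of the last $j$ factors. The same covering argument gives $\operatorname{rank}F\ge3^j$, and $1\ge\operatorname{rank}F-\dim\ker R$. ∎

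**Theorem 1 (Exact delay).** *Among directional $s$-step schedules on $n=3^s$ nodes, the minimum delay is $(n-1)m/2$ for AllReduce, and $sm/3$ for Reduce-Scatter and for AllGather. Trivance attains these values. For Reduce-Scatter and AllGather, it is the only communication pattern that does.*

*Proof.* One of the two channels of the link carries at least half of its traffic, so $W\ge\frac12\sum_t m_tx_t$. For AllReduce, Lemma 3 with $j=s$ gives the bound.

For Reduce-Scatter, the sizes $m_t$ strictly decrease. With $m_{s+1}=0$,
$$\sum_t m_tx_t=\sum_{j=1}^s(m_j-m_{j+1})(x_1+\dots+x_j)\ge\sum_{j=1}^s(m_j-m_{j+1})(3^j-1)=\sum_t 2\cdot3^{t-1}m_t=\frac{2sm}{3}.$$
In both collectives, step $t$ of Trivance puts $3^{t-1}$ messages of size $m_t$ on every channel, so it attains the bound.

Suppose that a Reduce-Scatter has $W=sm/3$. Then every inequality above is tight for every link, so $x_t=2\cdot3^{t-1}$ on all links. The $2n$ routes of step $t$ thus have average length $3^{t-1}$.

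Assume inductively that the steps before $t$ are those of Trivance. The chains that reach a node before step $t$ then start in the arc of $3^{t-1}$ nodes centered at it. Chains are unique, so the sender and receiver of a message in step $t$ have disjoint arcs. Every route therefore has length at least $3^{t-1}$, and hence exactly $3^{t-1}$. With one message per direction, this is step $t$ of Trivance.

For AllGather, reverse the order of the steps and the direction of every message, and use the second inequality of Lemma 3. ∎

In particular, the delay $2sm/3$ of bandwidth-optimal Trivance is the least possible for a directional $s$-step Reduce-Scatter followed by a directional $s$-step AllGather.

The rank argument also applies to any ring size and any number of steps, provided that the algorithm keeps the form of latency-optimal Trivance.

**Corollary 1 (Running sums).** *Let $n\ge2$ and $T$ be arbitrary. Consider a directional AllReduce of real vectors in which, in every step, each node sends its current vector in both directions. The node then replaces that vector by a fixed linear combination of it and the two received vectors, with nonzero weights on the latter. If one vector occupies $m$ bits, then $W\ge(n-1)m/2$.*

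*Proof.* The weighted step matrices multiply to $J$, which has nullity $n-1$. The proof of Lemma 2 applies to them unchanged, so $\sum_t x_t\ge n-1$. ∎

### 4.3 Optimal Peak Congestion

Trivance places two thirds of its total load in a single step. This concentration can be avoided.

**Theorem 2 (Peak congestion).** *Every directional $s$-step AllReduce on $n=3^s$ nodes has peak congestion at least $(n-1)/(2s)$. There is one with peak congestion $(1+o(1))n/(2s)$ and delay exactly $(n-1)m/2$.*

*Proof.* The lower bound follows from $\sum_t x_t\ge n-1$.

For the construction, let $G=3^\ell$ with $s^2\le G<3s^2$, and let $q=s-\ell$. For $0\le g<G$, the nodes congruent to $g$ modulo $G$ run Trivance among themselves, in a rotated order. In step $t=1,\dots,q$, they use the distance $G\cdot3^{(t+g)\bmod q}$. Circulant steps commute, so each node ends with the sum of its residue class.

All nodes then run the first $\ell$ steps of Trivance. These sum $G$ consecutive nodes, one from each class.

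In step $t\le q$, class $g$ puts exactly $3^{(t+g)\bmod q}$ messages on every channel. The congestion of that step is thus at most
$$\lceil G/q\rceil\,\frac{3^q-1}{2}\le\Big(1+\frac qG\Big)\frac{n}{2q}.$$
The last $\ell$ steps have congestion below $G$. Summed over all steps, the congestion is $G(3^q-1)/2+(G-1)/2=(n-1)/2$. ∎

The gain already shows on small rings. For $n=81$, the choice $G=3$ replaces Trivance's congestion sequence $1,3,9,27$ by $13,13,13,1$.

## 5 Shortening the Shortcuts

The schedule of Theorem 2 still has reach $n/3$. We now determine how short the messages can be. The longer proofs are in the appendices.

### 5.1 Lower Bound

**Theorem 3 (Minimum reach).** *An AllReduce on $n=3^s$ nodes with $s+o(s)$ steps has reach at least $(\frac34-o(1))n/s$ if it is two-port, and at least $(\frac32-o(1))n/s$ if it is directional.*

*Proof.* Let $T=s+r$. Fix a node $u$ and draw a random chain from it. In each step, choose uniformly among staying and the two outgoing messages, where a missing message also means staying.

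Let $\xi_t$ be the signed length of move $t$. Then $|\xi_t|\le\rho$, and its conditional mean given the past is at most $\kappa\rho$ in absolute value. Here $\kappa=2/3$ for two-port schedules and $\kappa=1/3$ for directional ones.

The chain ends at any given node with probability at least $3^{-T}$. At least $n/(2s)$ nodes lie at distance $d=(1-1/s)n/2$ or more from $u$. Hence
$$\Pr\Big[\big|\textstyle\sum_t\xi_t\big|\ge d\Big]\ge 3^{-r}/(2s).$$
The Azuma–Hoeffding inequality [6] gives $\Pr[|\sum_t\xi_t|\ge(\kappa T+\lambda)\rho]\le2e^{-\lambda^2/(2T)}$. For $\lambda=\sqrt{2T\ln(5s\,3^r)}=o(s)$, this is less than $3^{-r}/(2s)$. Therefore $d<(\kappa T+\lambda)\rho$. ∎

### 5.2 Latency-Optimal Algorithm with Short Messages

With reach $O(n/s)$, a chain to a distant node must advance steadily for a constant fraction of all steps. At the same time, Lemma 1 requires the chains to hit every node exactly once.

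We reconcile the two by assigning each node one of polylogarithmically many *modes*. A mode drifts clockwise or counterclockwise for a prescribed number of steps and then communicates only locally. The regions that the modes cover fit together like a staircase, without gaps or overlaps.

**Theorem 4 (Short messages in optimal time).** *On $n=3^s$ nodes, there is a two-port $s$-step AllReduce with $m$-bit messages and reach $(1+o(1))n/s$. Its delay is at most $(\frac38+o(1))nm$.*

Appendix A gives the proof. The delay bound shows that the shorter messages cost no extra transmission time. It also shows that Theorem 1 needs its hypothesis on directions.

A few extra steps let the nodes count how often a chain has moved. This yields the constants of Theorem 3, as shown in Appendix B.

**Theorem 5 (Optimal constants).** *On $n=3^s$ nodes, there are AllReduce schedules with $s+O(\log s)$ steps and $m$-bit messages that have reach $(\frac34+o(1))n/s$ in the two-port model and $(\frac32+o(1))n/s$ in the directional model.*

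### 5.3 Pairwise Schedules

Both constructions rely on one-way messages, and this is necessary. In a pairwise schedule, the random chain of Section 5.1 is a lazy symmetric walk. Such a walk spreads diffusively, even if its transition matrix changes in every step.

**Theorem 6 (Tradeoff for exchanges).** *Every pairwise AllReduce on $n=3^s$ nodes with $s+r$ steps has reach at least*
$$\frac{n}{18\sqrt{(s+r)(r+1)}} .$$
*For every $0\le r\le s$, there is a pairwise AllReduce with at most $s+r$ steps, $m$-bit messages and reach $O(n/\sqrt{s(r+1)})$.*

Appendix C gives the proof. To come within a constant factor of the reach in Theorem 4, a pairwise schedule thus needs $\Omega(\log n)$ extra steps.

## 6 Discussion

*Scope of the exact bound.* Theorem 1 concerns exactly $\log_3 n$ steps on a ring whose size is a power of three, the case for which [1] proves latency-optimality. For other sizes or step counts, we prove the delay bound only for the schedules of Corollary 1.

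*Practical relevance.* Peak congestion and reach do not enter the cost $T\alpha+W\beta$. They matter when concurrent flows or circuit lengths are limited. Staggering only reorders distances and applies to small rings. Theorems 4 and 5 are asymptotic, and we claim no gain from them at deployed sizes.

*Multidimensional tori.* On a $D$-dimensional torus of side $a=3^s$, running Theorem 4 along each dimension in turn takes $Ds$ steps, as Trivance does. It lowers the reach from $a/3$ to $(1+o(1))a/s$. The diameter $D(a-1)/2$ shows that this is within a factor of $2+o(1)$ of optimal for $Ds$ steps. We do not claim an analogue of Theorem 1 for tori.

*Remaining gaps.* Two questions about exactly $s$ steps stay open. The two-port reach constant lies between $3/4$ and $1$. The directional reach lies between $(\frac32-o(1))n/s$ and $n/3$.

## 7 Related Work

The closest work is Trivance [1], whose delays we show to be exactly optimal for directional $s$-step schedules. Bruck et al. [2] and Chan et al. [3] bound steps and data volume in multiport systems. Swing [4] and Bine trees [7] shorten communication distances by constant factors.

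Recent lower bounds address other regimes. Zhou and Sun [8] and Yang [9] bound AllReduce throughput without limiting the number of steps. Lu et al. [10] minimize the sum of per-step peak loads on tori, for uncoded schedules with one hop per step. In the gossiping literature, Hromkovič, Klasing and Stöhr [11] study rounds of calls along disjoint paths, and Fraigniaud and Laforest [12] study the length and number of buses.

Several of our tools are classical:

- Unique chains are the defining property of banyan networks [13], and the size bound in Lemma 1 is a standard cut-set argument.
- Rank arguments for exact decompositions go back to Graham and Pollak [14].
- Rotating the order of steps is familiar from multiport torus algorithms [15], where it is applied across dimensions and parts of the vector.
- The offsets $g$ and $2g$ in Appendix A are Bruck's [2].
- Appendix C uses Harper's ordering of the cube by weight [16] and Davies' method of exponential weights [17]. Coulhon, Grigor'yan and Zucca [18] developed that method for lazy walks.

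To our knowledge, the rank bound on link load, the staircase schedule and the separation between one-way and pairwise reach are new.

## 8 Conclusion

On rings of size $3^s$ with one message per direction, no $s$-step schedule improves on the transmission delay of Trivance by a single bit. Its peak congestion, in contrast, can be reduced by a factor of $\Theta(\log n)$. So can its reach, given either unrestricted ports or $O(\log\log n)$ extra steps. Both factors are best possible, and two-way exchanges without extra steps achieve only the square root of the second.

## Appendix A: Proof of Theorem 4

All three appendices divide the ring into $L$ equal arcs, called *cells*, indexed by $\mathbb Z_L$. A message between cells that are $i$ apart travels at most $(i+1)n/L$ hops. We write $e_i$ for unit vectors and $\mathbf 1$ for the all-ones vector.

Any $3^k$ nodes can perform a *triple AllReduce* in $k$ pairwise steps. Label them by $\{0,1,2\}^k$. In step $i$, every three nodes that differ only in digit $i$ exchange their running sums.

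**Parameters.** Let $s$ be large, and let $L=3^\ell$ with $s^3\le L<3s^3$. Put $q=s-2\ell-1$ and $\Gamma=\mathbb Z_L\times\mathbb Z_3^q$. Choose positive integers $b_1,\dots,b_q$ with sum $(L-1)/2$, each at most $b=\lceil(L-1)/(2q)\rceil$.

**The staircase.** For $w\in\{0,1,2\}^q$, define
$$F_k(w)=\sum_{i\le k}b_iw_i,\qquad \bar F_k(w)=\sum_{i\le k}b_i(2-w_i).$$
For $1\le k\le q$, $a\in\{1,2\}$ and $1\le j\le ab_k$, define the subsets
$$C^+_{k,a,j}=\{(F_{k-1}(w)+j,\;w):w_k=a\},\qquad C^-_{k,a,j}=\{(-\bar F_{k-1}(w)-j,\;w):w_k=2-a\}$$
of $\Gamma$. For $a\in\{0,1,2\}$, let $C^0_a=\{(0,w):w_1=a\}$. In total there are $2\cdot3\cdot\frac{L-1}2+3=3L$ sets.

These sets partition $\Gamma$. To see this, fix $w$. Since $F_q(w)+\bar F_q(w)=L-1$, the integers from $-\bar F_q(w)$ to $F_q(w)$ represent each residue modulo $L$ once. Each positive one is uniquely of the form $F_{k-1}(w)+j$ with $1\le j\le b_kw_k$. The negative ones are symmetric, and zero is covered by $C^0_{w_1}$.

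Each set has the form $z_0+\sum_{i\ne k}\{0,g_i,2g_i\}$, with all $3^{q-1}$ sums distinct:

| Set | Base $z_0$ | $g_i$ for $i<k$ | $g_i$ for $i>k$ |
|---|---|---|---|
| $C^+_{k,a,j}$ | $(j,\ ae_k)$ | $(b_i,e_i)$ | $(0,e_i)$ |
| $C^-_{k,a,j}$ | $(-j,\ 2\cdot\mathbf 1-ae_k)$ | $(-b_i,-e_i)$ | $(0,-e_i)$ |
| $C^0_a$, with $k=1$ | $(0,\ ae_1)$ | none | $(0,e_i)$ |

Index the sets as $C_h$ by $3L$ modes $h$. Let $z_h$ be the base of $C_h$, and $j_h\in[-2b,2b]$ its first coordinate.

**Placement.** Name the nodes by pairs $(z,h)$ with $z\in\Gamma$. There are $3L^2\,3^q=n$ such pairs. Place node $((x,w),h)$ in cell $x+\lfloor j_h/2\rfloor$, in any order within the cell. Each cell then holds $3^q$ nodes of every mode.

**Schedule.**

1. For each $z$, the $3L$ nodes $(z,h)$ run a triple AllReduce. Call the result $Y(z)$.
2. For $t=1,\dots,q-1$, node $(z,h)$ sends its running sum to $(z+g,h)$ and $(z+2g,h)$, where $g$ is the $t$-th generator of $C_h$. Every node adds the two values that it receives.
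3. For each $z$, the $3L$ nodes $(z-z_h,h)$ run a triple AllReduce.

This is a two-port schedule with $2(\ell+1)+q-1=s$ steps. After phase 2, node $(z-z_h,h)$ holds $\sum_{c\in C_h}Y(z-c)$. The sets $C_h$ partition $\Gamma$, so phase 3 yields the global sum. Every node belongs to exactly one group of phase 3.

**Reach.** Both $\lfloor j_h/2\rfloor$ and $\lfloor j_h/2\rfloor-j_h$ lie in $[-b,b]$. Each group in phases 1 and 3 thus occupies at most $2b+1$ consecutive cells. A message in phase 2 moves by at most $2b$ cells. Hence $\rho\le(2b+1)n/L=(1+o(1))n/s$.

**Delay.** Phases 1 and 3 have $2(\ell+1)$ steps of congestion at most $2\rho$, which contribute $o(nm)$.

Consider a clockwise channel in step $t$ of phase 2. A mode $C^+_{k,a,j}$ with $k>t$ moves by $b_t$ and $2b_t$ cells, so it puts at most $(3b_t+2)3^q$ messages on the channel. Every other mode either moves counterclockwise or stays within cells, and contributes at most $2\cdot3^q$. The congestion is therefore at most $3^q(9b_t\sum_{k>t}b_k+6L)$. The same bound holds for counterclockwise channels. Summing over $t$ gives at most
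$$3^q\Big(\frac92\Big(\frac L2\Big)^2+6Lq\Big)=\Big(\frac38+\frac{2q}{L}\Big)n .\qquad∎$$

## Appendix B: Proof of Theorem 5

Take $L=3^\ell$ as in Appendix A. Let $K$ be the least power of three that is at least $L(s+1)^4$. Put $q=s-\ell-\log_3K=s-O(\log s)$ and $\Gamma=\mathbb Z_L\times\mathbb Z_3^q$. Divide the ring into *sites* of $K$ consecutive nodes, indexed by $\Gamma$ so that site $(x,w)$ lies in cell $x$.

A site can perform a directional AllReduce in $2\log_3K$ steps with reach below $K$. Repeatedly group the active nodes into consecutive triples, in which the outer two send to the middle one and become inactive. Then broadcast along the reversed tree. All sites do this first, and we call the results $Y(z)$.

**Modes.** The *type* of $w\in\mathbb Z_3^q$ is the vector $\tau=(\tau_0,\tau_1,\tau_2)$ of its symbol counts. A mode is a pair $(y,\tau)$, where $y$ is an integer with $|y|<L/2$.

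Name the symbols $a,a',a''$ so that $\tau_a\ge\tau_{a'}\ge\tau_{a''}$. Let $\sigma=1$ if $y\ge0$, and $\sigma=-1$ otherwise. Choose two move lengths:

- In the directional model, $d=\sigma\max\{1,\lfloor|y|/\tau_a\rfloor\}$ and $d'=-\sigma$.
- In the two-port model, $d=d'=\sigma\max\{1,\lfloor|y|/(\tau_a+\tau_{a'})\rfloor\}$.

In both cases, the remainder $\delta=y-\tau_ad-\tau_{a'}d'$ satisfies $|\delta|\le q$.

In every site, assign to each mode its own nodes $[i,j]$ for $0\le i\le\tau_a$ and $0\le j\le\tau_{a'}$. The choice of $K$ leaves enough nodes for this. Node $[0,0]$ of site $z$ starts with $Y(z)$, and the others start with zero.

**Schedule.** In step $t=1,\dots,q$, node $[i,j]$ of site $z$ sends its running sum to the following nodes of its mode, where they exist:

- node $[i+1,j]$ of site $z+(d,(a-a'')e_t)$;
- node $[i,j+1]$ of site $z+(d',(a'-a'')e_t)$.

Receivers add the values. Every node sends and receives at most one message of each kind. When $d$ and $d'$ have opposite signs, the step is directional.

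Record a chain as a word $w$, writing $a$ or $a'$ for the two kinds of message and $a''$ for staying. The chains from $[0,0]$ to $[\tau_a,\tau_{a'}]$ correspond exactly to the words of type $\tau$. The chain $w$ from site $z$ ends at site $z+(y-\delta,\,w-a''\mathbf 1)$.

In one more step, each node $[\tau_a,\tau_{a'}]$ passes its value to its counterpart in the site shifted by $(\delta,a''\mathbf 1)$, where it replaces the old value. That node of site $z$ now holds
$$\sum_{w\text{ of type }\tau}Y\big(z-(y,w)\big).$$
Finally, each site runs an AllReduce of these values, one per mode, with all other nodes contributing zero. Every $(y,w)\in\Gamma$ occurs once, so the result is the global sum.

**Cost.** The schedule has $q+1+4\log_3K=s+O(\log s)$ steps. Since $\tau_a\ge q/3$ and $\tau_a+\tau_{a'}\ge2q/3$, we have $|d|\le3L/(2q)$ in the directional model and $|d|\le3L/(4q)$ in the two-port model. Also $|d'|\le|d|$ and $|\delta|\le q=o(L/s)$. Multiplying by the cell length $n/L$ gives the stated reach. ∎

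## Appendix C: Proof of Theorem 6

### C.1 Lower Bound

All norms below are Euclidean norms or the induced operator norms.

**Lemma 4 (Weighted step).** *Let $P$ be a symmetric stochastic matrix whose diagonal entries are at least $1/3$. Suppose that $|f(u)-f(v)|\le\lambda$ whenever $P(u,v)>0$. Then $Q(u,v)=P(u,v)e^{f(u)-f(v)}$ satisfies $\|Q\|\le e^{2\lambda^2}$.*

*Proof.* The norm of a matrix is at most the largest of its absolute row and column sums. For $\lambda\ge1$, this gives $\|Q\|\le e^\lambda\le e^{2\lambda^2}$.

For $\lambda<1$, write $Q=P+S+E$, where
$$S(u,v)=P(u,v)\sinh(f(u)-f(v)),\qquad E(u,v)=P(u,v)\big(\cosh(f(u)-f(v))-1\big).$$
Both matrices have zero diagonal, so $\|S\|\le\frac23\sinh\lambda$ and $\|E\|\le\frac23(\cosh\lambda-1)$.

Let $x$ be a real unit vector and $\eta=\|(I-P)x\|$. The eigenvalues $\mu$ of $P$ lie in $[-\frac13,1]$, where $1-\mu^2\ge(1-\mu)^2/2$. Hence $\|Px\|^2\le1-\eta^2/2$.

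Since $S$ is antisymmetric, $\langle x,Sx\rangle=0$, and so $\langle Px,Sx\rangle\le\eta\|S\|$. Therefore
$$\|(P+S)x\|^2\le1-\eta^2/2+2\eta\|S\|+\|S\|^2\le1+3\|S\|^2 .$$
It follows that $\|Q\|\le1+\frac23\sinh^2\lambda+\frac23(\cosh\lambda-1)\le1+2\lambda^2$. ∎

Now take a pairwise AllReduce with $T=s+r$ steps. Let $P_t(u,v)=1/3$ if $u$ and $v$ exchange messages in step $t$, and put the remaining mass of each row on the diagonal. These matrices are symmetric and stochastic, with diagonal at least $1/3$. Every pair of nodes is joined by a chain, so every entry of $P_T\cdots P_1$ is at least $3^{-T}$.

Choose two arcs $U$ and $V$ of $n/3$ nodes each, at distance at least $n/6$. Put $f(v)=\lambda\operatorname{dist}(v,U)/\rho$. Conjugating each $P_t$ by $\operatorname{diag}(e^f)$ and applying Lemma 4 gives
$$\Big(\frac n3\Big)^2 3^{-T}\le\mathbf 1_V^{\top}P_T\cdots P_1\mathbf 1_U\le\frac n3\,\exp\Big(2\lambda^2T-\frac{\lambda n}{6\rho}\Big).$$
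With $\lambda=n/(24\rho T)$, this yields $n^2/(288\rho^2T)\le(r+1)\ln3$. The bound follows because $288\ln3<18^2$.

### C.2 Upper Bound

Label $3^k$ ordered nodes by $\{0,1,2\}^k$ in order of increasing digit sum. In a triple AllReduce, the digit sums of partners differ by at most two. Each digit sum is shared by $O(3^k/\sqrt k)$ words, the size of the central trinomial coefficient. Partners are thus $O(3^k/\sqrt k)$ positions apart. We call this a *sorted AllReduce*. Applied to the whole ring, it settles the case $r<6$.

For $6\le r\le s$, let $L=3^\ell$ be the largest power of three that is at most $r/2$. Put
$$k=\lfloor(s-2\ell-1)/L\rfloor,\qquad N=3^k,\qquad K=3^{s-\ell-Lk}.$$
Then $\ell+1\le\log_3K\le\ell+L$. Since $s/2\ge3^\ell\ge2\ell+1$, we also have $k+1\ge s/(2L)$.

Divide each cell into $N$ equal subcells, and the ring into sites of $K$ consecutive nodes. Index the sites by $(x,w)\in\mathbb Z_L\times\mathbb Z_N^L$, with site $(x,w)$ in subcell $\sum_iw_i\bmod N$ of cell $x$. In each site, name $3L$ of the nodes $[y,c]$, for $0\le y<L$ and $c\in\mathbb Z_3$.

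Each site first runs a triple AllReduce. Then come rounds $i=1,\dots,L$ of $k+1$ steps each.

In round $i$, for each $y$, put $c=\min\{i-1,y\}\bmod3$. For each $x$ and each choice of the coordinates of $w$ other than $w_i$, form the group of nodes $[y,c+j]$ in the sites $(x+j,w)$, where $j\in\{0,1,2\}$ and $w_i\in\mathbb Z_N$. These groups are disjoint, and each has one node in each of $3N$ consecutive subcells. Every group runs a sorted AllReduce in which the nodes with $j=0$ contribute their values and the others contribute zero.

By induction, after round $i$, node $[y,\min\{i,y\}\bmod3]$ of site $(x,w)$ holds the sum over all sites $(x-\min\{i,y\},w')$ such that $w'$ agrees with $w$ beyond coordinate $i$. After round $L$, it therefore holds the sum of cell $x-y$. A final triple AllReduce in each site adds these $L$ values, with the other nodes contributing zero.

The number of steps is
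$$2\log_3K+L(k+1)=s-\ell+\log_3K+L\le s+2L\le s+r .$$
Every message spans $O(N/\sqrt{k+1})$ subcells of length $n/(LN)$. Since $L>r/6$, the reach is $O(n/(L\sqrt{k+1}))=O(n/\sqrt{sr})$. ∎
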